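\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[font=footnotesize]{caption}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\iv}{^{-1}}
\newcommand{\hf}{^{1/2}}
\newcommand{\ihf}{^{-1/2}}
\newcommand{\dg}{^{\dagger}}
\newcommand{\rb}{\mathrm{B}}
\newcommand{\rf}{\mathrm{F}}
\newcommand{\rmk}{\mathrm{K}}
\newcommand{\pdd}{\mathrm{PD}(d)}
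\newcommand{\clip}{\mathrm{clip}_{a,b}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Projected Bures--Wasserstein Gradient Descent by Completing a Square:
A Short Proof of Dimension-Independent Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch 3em
\maketitle

\begin{abstract}
The Bures--Wasserstein barycenter of positive definite matrices is usually computed by a fixed-point iteration.
Afham (2026) proved that, if the eigenvalues are clipped after each step, the iteration converges at the rate $(1-\kappa^{-3/2})$ in every dimension, with $\kappa$ the condition number of the data.
We give a short, self-contained proof of this theorem, which also improves the rate to $(1-\kappa^{-1})$.
It rests on one completed square.
Discarding the square shows that the clipped step descends, and keeping it gives a Polyak--{\L}ojasiewicz inequality.
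No derivative, strong-convexity theorem, operator monotonicity theorem, or non-expansiveness of the clip is needed.
The ordinary and refined condition numbers are handled by the same argument, and the invariant matrix projection problem is a special case.
\end{abstract}

\section{Introduction}
This article concerns two minimization problems for the squared Bures--Wasserstein (BW) distance on the set $\pdd$ of $d\times d$ positive definite matrices,
\begin{equation}\label{Eq:Bures}
    \rb(R,S) := \tr[R+S] - 2\tr\sqrt{S\hf R S\hf}.
\end{equation}
The first asks for the Wasserstein average of a family of centered Gaussians~\cite{AC11}.

\begin{problem}\label{Problem1}
    Given $R_1,\ldots,R_n\in\pdd$ and a probability vector $w$, minimize
    \[
        f_1(S) := \frac12\sumin w_i\,\rb(R_i,S) \qquad\text{over } S\in\pdd.
    \]
\end{problem}

Fix $0<\alpha\le\beta$ such that $\alpha I\le R_i\le\beta I$ for every $i$, and define the \textit{refined} bounds
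\begin{equation}\label{Eq:Refined}
    \alpha' := \Big[\sumin w_i\sqrt{\lmin(R_i)}\Big]^2, \qquad
    \beta' := \lmax\Big(\sumin w_iR_i\Big).
\end{equation}
Then $\alpha\le\alpha'\le\sum_i w_i\lmin(R_i)\le\beta'\le\beta$, so the condition numbers $\kappa:=\beta/\alpha$ and $\kappa':=\beta'/\alpha'$ obey $1\le\kappa'\le\kappa$.

The second problem, \textit{invariant matrix projection}, comes from quantum information~\cite{BRT25}.

\begin{problem}\label{Problem2}
    Given $R\in\pdd$ and a projective unitary representation $(U_i)_{i=1}^n$ of a finite group, minimize $f_2(S):=\frac12\rb(R,S)$ over the \textit{invariant} $S\in\pdd$, that is, those commuting with every $U_i$.
\end{problem}

Here we set $\alpha=\alpha':=\lmin(R)$, $\beta:=\lmax(R)$ and $\beta':=\lmax(\Phi(R))$, where $\Phi(X):=\frac1n\sum_i U_iXU_i\dg$.
These are the constants of the uniformly weighted ensemble $(U_iRU_i\dg)_{i=1}^n$.

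\paragraph{The algorithm and its guarantee.}
The fixed-point maps of~\cite{ABCM16} and~\cite{BRT25} for the two problems are
\begin{equation}\label{Eq:K}
\begin{aligned}
    \rmk_1(S) &:= S\ihf\Big[\sumin w_i\sqrt{S\hf R_iS\hf}\Big]^2S\ihf, \\
    \rmk_2(S) &:= S\ihf\Big[\Phi\Big(\sqrt{S\hf RS\hf}\Big)\Big]^2S\ihf .
\end{aligned}
\end{equation}
For $0<a\le b$, let $\clip$ replace each eigenvalue $\lambda$ of a Hermitian matrix by $\min\{\max\{a,\lambda\},b\}$, keeping the eigenvectors.
Its range is $[aI,bI]:=\{S: aI\le S\le bI\}$.
\textit{Projected BW gradient descent} (Projected BW-GD), introduced by Afham~\cite{Afh26}, is the iteration
\begin{equation}\label{Eq:Iteration}
    S_{t+1} := \clip[\rmk(S_t)],
\end{equation}
with $\rmk$ the map belonging to the problem at hand.
The main theorem of~\cite{Afh26} (Theorems~4 and~10 there) bounds the relative optimality gap after $t$ steps by $(1-\kappa^{-3/2})^t$ for both problems when $(a,b)=(\alpha,\beta)$.
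For Problem~\ref{Problem1} with $(a,b)=(\alpha',\beta')$, it gives the bound $(1-\kappa'^{-3/2})^t$.
Our purpose is to prove these statements by simpler means.

\subsection{Related Works}
\textbf{The barycenter iteration.}
The map $\rmk_1$ is a unit step of Riemannian gradient descent~\cite{ZP19}, and its descent inequality appears in~\cite{ABCM16,ZP19,BJL19}.
Chewi et al.~\cite{CMRS20} obtained a linear rate from a Polyak--{\L}ojasiewicz (PL) inequality.
Their constants involve determinants and can deteriorate exponentially with $d$, as can those in Sra's recent extension to $p$-BW barycenters~\cite{Sra26}.
Altschuler et al.~\cite{ACGS21} reached the dimension-free complexity $O(\kappa^{5/2}\log(1/\epsilon))$ by shortening the step.

\textbf{Invariant matrix projection.}
Brahmachari et al.~\cite{BRT25} derived a PL inequality from the Euclidean strong convexity of $\rb(R,\cdot)$, a Hessian estimate of Bhatia, Jain and Lim~\cite{BJL18}.
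This gives the rate $(1-\kappa^{-3/2})$ as long as the iterates stay in $[\alpha I,\beta I]$.
For the instance of Problem~\ref{Problem2} whose invariant matrices are the block-diagonal ones, the recent preprint~\cite[Thm.~12]{CIR26} gives a dimension-free bound for the unclipped iteration from any positive definite start.

\textbf{Eigenvalue clipping.}
The closest work is~\cite{Afh26}, which contains the only proof we know of the theorem for~\eqref{Eq:Iteration}.
It follows the strong-convexity route, and controls the clip by showing that it is non-expansive in the BW distance, extending the one-sided result~\cite[Prop.~3]{ACGS21}.
For the refined interval it uses a second argument, which checks the sign of a first-order term one eigenvector at a time~\cite[Prop.~15]{Afh26}.
We borrow that sign check in Lemma~\ref{Lem:Clip}, where we prove it from a more elementary estimate.
We neither use nor reprove non-expansiveness.

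\subsection{Our contributions}

\paragraph{1. A PL inequality without strong convexity.}
The source of the rate in~\cite{Afh26}, on either interval, is the imported Hessian estimate of~\cite{BJL18}.
We replace it by one application of Cauchy--Schwarz to an exact identity (Lemma~\ref{Lem:PL}).
This also lowers the constant from $\kappa^{3/2}$ to $\kappa$.

\paragraph{2. One argument for all cases.}
The same identity controls the step and the clip, for every interval containing $[\alpha',\beta']$.
It also yields the existence, uniqueness and location of the optimum.
Problem~\ref{Problem2} needs no analysis of its own, because it is the barycenter problem for the orbit of $R$.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
    \centering\small
    \begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.26\textwidth}}
        \toprule
        & Afham~\cite{Afh26} & This work \\
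        \midrule
        PL inequality & Gradient formula, strong convexity~\cite{BJL18}, lift to the square-root manifold & Lemmas~\ref{Lem:Square}, \ref{Lem:Bounds} and Cauchy--Schwarz \\[2pt]
        Clip to $[\alpha,\beta]$ & Non-expansiveness, via Alberti's formula and monotonicity of the geometric mean & Lemmas~\ref{Lem:Square}, \ref{Lem:Bounds} and a sign check \\[2pt]
        Clip to $[\alpha',\beta']$ & Sign check, via convexity, the gradient formula and the same monotonicity & No further argument \\[2pt]
        Problem~\ref{Problem2} & Twirled gradients and invariant square roots carried through the proof & Special case of Problem~\ref{Problem1} \\[2pt]
        The optimum & Existence and location cited & By-product \\[2pt]
        Rate & $1-\kappa^{-3/2}$ & $1-\kappa^{-1}$ \\
        \bottomrule
    \end{tabular}
    \caption{Ingredients of the two proofs. Both also use the variance identity for a Euclidean mean.}
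    \label{tab:comparison}
\end{table}

\begin{theorem}[Linear convergence of Projected BW-GD]\label{Thm:Main}
    Let $f\in\{f_1,f_2\}$, $0<a\le\alpha'$ and $b\ge\beta'$.
    The corresponding problem has a unique optimum $S_\star$, and $S_\star\in[aI,bI]$.
    From any $S_0\in[aI,bI]$, assumed invariant if $f=f_2$, the iterates~\eqref{Eq:Iteration} obey
    \begin{equation}\label{Eq:Rate}
        f(S_t)-f(S_\star)\le\Big(1-\frac ab\Big)^t\big(f(S_0)-f(S_\star)\big) \qquad\text{for all } t\ge0 .
    \end{equation}
\end{theorem}
\begin{proof}
    See Section~\ref{Sec:Convergence}.
\end{proof}

Since $1-x\iv\le1-x^{-3/2}$ for $x\ge1$, the choices $(a,b)=(\alpha,\beta)$ and $(a,b)=(\alpha',\beta')$ give the whole main theorem of~\cite{Afh26}.

\paragraph{Techniques.}
The square we complete is the classical one behind Alberti's variational formula~\cite{Alb83,BJL19}.
Using the slack in such a duality inequality is the idea of the variance inequality of~\cite[Thm.~6]{CMRS20}, which works with the transport maps at the optimum.
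We work with the maps at the current iterate $S$ and measure the slack in the norm weighted by $S\iv$.
The bounds that this requires are those that also control the clip, and they are a variant of the estimate used by Agueh and Carlier to construct Gaussian barycenters~\cite[Sec.~6]{AC11}.
The last step, from descent and a PL inequality to a rate, is Polyak's~\cite{Pol63}.

\paragraph{Organization.}
Section~\ref{Sec:Preliminaries} states the identity, Section~\ref{Sec:Algorithm} treats the step and the clip, and Section~\ref{Sec:Convergence} proves Theorem~\ref{Thm:Main}.
Citations in these sections are for credit only.
Two appendices, not needed for the theorem, show that the exponent of $\kappa$ in~\eqref{Eq:Rate} is optimal (Appendix~\ref{App:Sharp}) and apply the identity to the unclipped iteration (Appendix~\ref{App:Unclipped}).

\section{Mathematical Preliminaries}\label{Sec:Preliminaries}
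Matrices are $d\times d$ and may be real or complex.
We use the inner product $\langle X,Y\rangle:=\operatorname{Re}\tr[X\dg Y]$ and its norm $\|\cdot\|_\rf$.
Any $C$ with $CC\dg=Q$ is called a \textit{square root} of $Q$; the positive one is $Q\hf$.

Until the last paragraph of the proof of Theorem~\ref{Thm:Main} we consider only Problem~\ref{Problem1}.
We write $f=f_1$ and $\rmk=\rmk_1$, and fix $0<a\le\alpha'$ and $b\ge\beta'$.
For $S\in\pdd$, the \textit{transport maps} and their mean are the positive definite matrices
\[
    T_i(S):=S\ihf\sqrt{S\hf R_iS\hf}\,S\ihf, \qquad M(S):=\sumin w_iT_i(S).
\]
Multiplying out gives
\begin{equation}\label{Eq:Riccati}
    T_i(S)\,S\,T_i(S)=R_i, \qquad M(S)\,S\,M(S)=\rmk(S).
\end{equation}
For $Q,Y\in\pdd$, define the following affine function of $Q$:
\[
    \ell_i(Q,Y):=\tr[Q(I-Y)]+\tr[R_i(I-Y\iv)].
\]

\begin{lemma}[Completing the square]\label{Lem:Square}
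    Let $Q,Y\in\pdd$, $CC\dg=Q$ and $ZZ\dg=R_i$. Then
    \begin{align}
        \|Z-C\|_\rf^2&=\ell_i(Q,Y)+\|Y\hf(Y\iv Z-C)\|_\rf^2, \label{Eq:Square}\\
        \rb(R_i,Q)&=\|T_i(Q)C-C\|_\rf^2=\ell_i(Q,T_i(Q)). \label{Eq:Tight}
    \end{align}
\end{lemma}
\begin{proof}
    The two squared norms in~\eqref{Eq:Square} expand to $\tr[R_i+Q]-2\langle Z,C\rangle$ and $\tr[R_iY\iv+QY]-2\langle Z,C\rangle$, whose difference is $\ell_i(Q,Y)$.
    Now take $Z=T_i(Q)C$, a square root of $R_i$ by~\eqref{Eq:Riccati}.
    Then $\langle Z,C\rangle=\tr[T_i(Q)Q]=\tr\sqrt{Q\hf R_iQ\hf}$, which gives the first equality in~\eqref{Eq:Tight}.
    The second is~\eqref{Eq:Square} with $Y=T_i(Q)$.
\end{proof}

\section{The Algorithm: Transport Maps and Eigenvalue Clipping}\label{Sec:Algorithm}

\subsection{Transport maps on a spectral interval}
Put $\theta_i:=\sqrt{\lmin(R_i)/\alpha'}$.
By the definition of $\alpha'$, we have $\sum_i w_i\theta_i=1$.

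\begin{lemma}[Transport bounds]\label{Lem:Bounds}
    If $S\in[aI,bI]$, then $T_i(S)\ge\theta_i\,aS\iv$ and $aS\iv\le M(S)\le bS\iv$.
\end{lemma}
\begin{proof}
    Let $N_i:=\sqrt{S\hf R_iS\hf}$.
    Since $N_i^2\ge\lmin(R_i)S\ge\theta_i^2a^2I$, every eigenvalue of $N_i$ is at least $\theta_ia$.
    Thus $N_i\ge\theta_iaI$ and $\sum_iw_iN_i\ge aI$.
    Next, $(N_i-bI)^2\ge0$ gives
    \[
        2b\sumin w_iN_i\le b^2I+\sumin w_iN_i^2\le b^2I+\beta'S\le2b^2I .
    \]
    Multiply these inequalities on both sides by $S\ihf$.
\end{proof}

\subsection{Clipping does not increase the objective}

\begin{lemma}[Clipping Lemma]\label{Lem:Clip}
    Let $P\in\pdd$ and $\hat P:=\clip(P)$.
    For any square roots $C$ of $P$ and $Z_i$ of $R_i$,
    \begin{equation}\label{Eq:Clip}
        2f(\hat P)\le\sumin w_i\|Z_i-C\|_\rf^2 .
    \end{equation}
    In particular, $f(\hat P)\le f(P)$.
\end{lemma}
\begin{proof}
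    Take $Y_i:=T_i(\hat P)$.
    By Lemma~\ref{Lem:Square}, $\|Z_i-C\|_\rf^2\ge\ell_i(P,Y_i)$ and $\rb(R_i,\hat P)=\ell_i(\hat P,Y_i)$.
    Let $(v_j)$ be an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_j$ and clipped eigenvalues $\hat\lambda_j$, and put $m_j:=v_j\dg M(\hat P)v_j$.
    Subtracting and averaging,
    \[
        \sumin w_i\|Z_i-C\|_\rf^2-2f(\hat P)\ge\tr\big[(P-\hat P)(I-M(\hat P))\big]=\sum_{j=1}^d(\lambda_j-\hat\lambda_j)(1-m_j).
    \]
    Lemma~\ref{Lem:Bounds} gives $a/\hat\lambda_j\le m_j\le b/\hat\lambda_j$.
    If $\lambda_j>\hat\lambda_j$, then $\hat\lambda_j=b$ and $m_j\le1$.
    If $\lambda_j<\hat\lambda_j$, then $\hat\lambda_j=a$ and $m_j\ge1$.
    So no term of the last sum is negative, which proves~\eqref{Eq:Clip}.
    For the final claim, choose $Z_i=T_i(P)C$ and use~\eqref{Eq:Tight}.
\end{proof}

\section{Dimension-Independent Linear Convergence}\label{Sec:Convergence}
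We compare both the optimality gap and the progress of one iteration with the quantity
\[
    \Gamma(S):=\|(I-M(S))S\hf\|_\rf^2 .
\]

\begin{lemma}[PL inequality]\label{Lem:PL}
    For all $S,Q\in[aI,bI]$, we have $2f(S)-2f(Q)\le\frac ba\,\Gamma(S)$.
\end{lemma}
\begin{proof}
    Put $G:=I-M(S)$, $C:=Q\hf$ and $A_i:=T_i(S)\iv T_i(Q)C$.
    By~\eqref{Eq:Riccati}, $A_iA_i\dg=T_i(S)\iv R_iT_i(S)\iv=S$.
    Lemma~\ref{Lem:Square}, with $Z=T_i(Q)C$ and $Y=T_i(S)$, gives
    \[
        \rb(R_i,Q)=\ell_i(Q,T_i(S))+\|T_i(S)\hf(A_i-C)\|_\rf^2 .
    \]
    Subtract this from $\rb(R_i,S)=\ell_i(S,T_i(S))$ and average.
    The result, valid for all $S,Q\in\pdd$, is
    \begin{equation}\label{Eq:Gap}
        2f(S)-2f(Q)=\tr[G(S-Q)]-\sumin w_i\|T_i(S)\hf(A_i-C)\|_\rf^2 .
    \end{equation}
    Let $x_i:=\|S\ihf(A_i-C)\|_\rf$.
    By Lemma~\ref{Lem:Bounds}, the sum in~\eqref{Eq:Gap} is at least $\sum_iw_i\theta_i\,ax_i^2$.

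    The Hermitian part of $(A_i+C)(A_i-C)\dg$ is $S-Q$, and both $A_i$ and $C$ have operator norm at most $\sqrt b$.
    Hence, for each $i$, Cauchy--Schwarz gives
    \[
        \tr[G(S-Q)]=\big\langle S\ihf(A_i-C),\,S\hf G(A_i+C)\big\rangle
        \le2x_i\sqrt{b\,\Gamma(S)}\le ax_i^2+\frac ba\,\Gamma(S).
    \]
    Average this with the weights $w_i\theta_i$, which sum to one, and substitute into~\eqref{Eq:Gap}.
    The terms in $x_i^2$ cancel.
\end{proof}

Descent comes from the variance identity for square roots, as in~\cite[App.~B]{Afh26}.
Lemma~\ref{Lem:Clip} lets us treat the step and the clip together.

\begin{prop}[Projected descent]\label{Prop:Descent}
    For every $S\in\pdd$, we have $2f(\clip[\rmk(S)])\le2f(S)-\Gamma(S)$.
\end{prop}
\begin{proof}
    By~\eqref{Eq:Riccati}, $Z_i:=T_i(S)S\hf$ is a square root of $R_i$, and the mean $C:=\sum_iw_iZ_i=M(S)S\hf$ is a square root of $\rmk(S)$.
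    Using~\eqref{Eq:Clip}, then $\sum_iw_i(Z_i-C)=0$, and then~\eqref{Eq:Tight},
    \begin{align*}
        2f(\clip[\rmk(S)])\le\sumin w_i\|Z_i-C\|_\rf^2
        &=\sumin w_i\|Z_i-S\hf\|_\rf^2-\|C-S\hf\|_\rf^2\\
        &=2f(S)-\Gamma(S). \qedhere
    \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
    \textit{The optimum.}
    Let $S_\star$ minimize the continuous function $f=f_1$ on the compact set $[aI,bI]$.
    By Lemma~\ref{Lem:Clip}, it minimizes $f$ on all of $\pdd$.
    Proposition~\ref{Prop:Descent} then forces $\Gamma(S_\star)=0$, that is, $M(S_\star)=I$.
    If $Q$ is any minimizer, \eqref{Eq:Gap} with $S=S_\star$ shows that $A_i=C$ whenever $w_i>0$.
    Hence $Q=CC\dg=A_iA_i\dg=S_\star$.

    \textit{The rate.}
    Every $S_t$ lies in $[aI,bI]$.
    With $\varepsilon_t:=f(S_t)-f(S_\star)$, Proposition~\ref{Prop:Descent} and Lemma~\ref{Lem:PL} give
    \[
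        \varepsilon_{t+1}\le\varepsilon_t-\tfrac12\Gamma(S_t)\le\Big(1-\frac ab\Big)\varepsilon_t ,
    \]
    and~\eqref{Eq:Rate} follows for Problem~\ref{Problem1}.

    \textit{The invariant problem.}
    Apply the above to $R_i:=U_iRU_i\dg$ and $w_i:=1/n$.
    Conjugation by any $U_j$ permutes the $R_i$, so it preserves $f_1$ and commutes with $\rmk_1$.
    It also commutes with $\clip$.
    Therefore the unique barycenter $S_\star$ is invariant, and so are all iterates from an invariant $S_0$.
    For invariant $S$,
    \[
        \sqrt{S\hf R_iS\hf}=U_i\sqrt{S\hf RS\hf}\,U_i\dg ,
    \]
    so $f_1(S)=f_2(S)$ and $\rmk_1(S)=\rmk_2(S)$.
    The two problems thus have the same optimum, iterates and objective values.
\end{proof}

\begin{remark}[Infinite support]
    The barycenter proof applies to any probability distribution on $[\alpha I,\beta I]$, with expectations in place of the sums over $i$.
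    Every averaged quantity is a bounded continuous function of $R_i$.
\end{remark}

\subsection{Iteration count and stopping rule}
By Theorem~\ref{Thm:Main}, relative accuracy $\epsilon$ is reached once $t\ge\kappa\log(1/\epsilon)$, or once $t\ge\kappa'\log(1/\epsilon)$ on the refined interval.
The certificate of~\cite[Cor.~12]{Afh26} improves in the same way.

\begin{cor}[A posteriori certificate]
    In the setting of Theorem~\ref{Thm:Main}, $f(S_t)-f(S_\star)\le\frac b{2a}\,\rb(\rmk(S_t),S_t)$.
\end{cor}
\begin{proof}
    We have $\sqrt{S\hf\rmk(S)S\hf}=S\hf M(S)S\hf$, so~\eqref{Eq:Bures} gives $\rb(\rmk(S),S)=\Gamma(S)$.
    Now apply Lemma~\ref{Lem:PL} with $Q=S_\star$.
\end{proof}

\section{Conclusion}
The convergence of Projected BW-GD follows from the identity~\eqref{Eq:Square} and the bounds of Lemma~\ref{Lem:Bounds}.
The earlier proof measures the remainder in~\eqref{Eq:Gap} by the Euclidean distance between $S$ and $Q$.
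Keeping it in terms of square roots avoids the Hessian estimate and saves a factor $\sqrt\kappa$.

The example in Appendix~\ref{App:Sharp} limits only the progress of a single step.
We have not determined whether the total number of iterations can be bounded by a smaller power of $\kappa$, up to logarithmic factors.

\begin{thebibliography}{ABCM16}\small

\bibitem[ABCM16]{ABCM16}
P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an.
A fixed-point approach to barycenters in Wasserstein space.
\textit{J. Math. Anal. Appl.} 441 (2016), 744--762.

\bibitem[AC11]{AC11}
M.~Agueh and G.~Carlier.
Barycenters in the Wasserstein space.
\textit{SIAM J. Math. Anal.} 43 (2011), 904--924.

\bibitem[ACGS21]{ACGS21}
J.~M. Altschuler, S.~Chewi, P.~Gerber, and A.~J. Stromme.
Averaging on the Bures--Wasserstein manifold: dimension-free convergence of gradient descent.
\textit{NeurIPS} 34 (2021), 22132--22145. Corrected version: arXiv:2106.08502.

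\bibitem[Afh26]{Afh26}
A.~Afham.
Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size.
arXiv:2609.03762, 2026.

\bibitem[Alb83]{Alb83}
P.~M. Alberti.
A note on the transition probability over C*-algebras.
\textit{Lett. Math. Phys.} 7 (1983), 25--32.

\bibitem[BJL18]{BJL18}
R.~Bhatia, T.~Jain, and Y.~Lim.
Strong convexity of sandwiched entropies and related optimization problems.
\textit{Rev. Math. Phys.} 30 (2018), 1850014.

\bibitem[BJL19]{BJL19}
R.~Bhatia, T.~Jain, and Y.~Lim.
On the Bures--Wasserstein distance between positive definite matrices.
\textit{Expo. Math.} 37 (2019), 165--191.

\bibitem[BRT25]{BRT25}
S.~Brahmachari, R.~Rubboli, and M.~Tomamichel.
A fixed-point algorithm for matrix projections with applications in quantum information.
\textit{Math. Program.} (2025). arXiv:2312.14615.

\bibitem[CIR26]{CIR26}
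\textit{Conditional Independence Repair by Linearized Optimal Transport}.
Preprint, arXiv:2612.34120, 2026.

\bibitem[CMRS20]{CMRS20}
S.~Chewi, T.~Maunu, P.~Rigollet, and A.~J. Stromme.
Gradient descent algorithms for Bures--Wasserstein barycenters.
\textit{COLT} (2020), 1276--1304.

\bibitem[HW94]{HW94}
P.~Hausladen and W.~K. Wootters.
A `pretty good' measurement for distinguishing quantum states.
\textit{J. Mod. Opt.} 41 (1994), 2385--2390.

\bibitem[Pol63]{Pol63}
B.~T. Polyak.
Gradient methods for minimizing functionals.
\textit{Zh. Vychisl. Mat. Mat. Fiz.} 3 (1963), 643--653.

\bibitem[Sra26]{Sra26}
S.~Sra.
The $p$-Bures--Wasserstein distance via $3\times3$ block matrices (with application to $p$-Bures--Wasserstein barycenters).
arXiv:2610.15889, 2026.

\bibitem[ZP19]{ZP19}
Y.~Zemel and V.~M. Panaretos.
Fr\'echet means and Procrustes analysis in Wasserstein space.
\textit{Bernoulli} 25 (2019), 932--976.

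\end{thebibliography}

\appendix

\section{The Exponent of the Condition Number Is Optimal}\label{App:Sharp}
For constants $c>0$ and $\gamma<1$, the factor $1-\kappa\iv$ in Theorem~\ref{Thm:Main} cannot be replaced by $1-c\kappa^{-\gamma}$.
The resulting bound would already fail at $t=1$ with $d=n=2$.

\begin{example}[A slow first step]
    Let $\kappa\to\infty$, $p:=(\kappa+1)/3$ and $q:=\sqrt{2p^2-\kappa}$, and give equal weights to
    \[
        R_1=\begin{pmatrix}p&q\\q&2p\end{pmatrix},\qquad R_2=\begin{pmatrix}p&-q\\-q&2p\end{pmatrix}.
    \]
    Both have eigenvalues $\alpha=1$ and $\beta=\kappa$.
    For $S=\diag(u^2,v^2)$ with $u,v>0$, put $F:=(pu^2+2pv^2+2\sqrt\kappa\,uv)\hf$.
    The $2\times2$ formula $\sqrt X=(X+\sqrt{\det X}\,I)/(\tr X+2\sqrt{\det X})\hf$ gives
    \[
        2f(S)=3p+u^2+v^2-2F,\qquad
        \rmk(S)\hf=\frac1F\diag\big(pu+\sqrt\kappa\,v,\ 2pv+\sqrt\kappa\,u\big).
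    \]
    If $u^2=p+O(1)$ and $v=O(1)$, then $F=p+O(1)$ and $2f(S)=2p+O(1)$.
    This applies to $S_0:=\diag(p,1)$.
    It also applies to $\rmk(S_0)=\diag\big(p+O(1),\,(2+\sqrt3)^2+o(1)\big)$, which lies in $[I,\kappa I]$ for large $\kappa$ and so equals $S_1$.
    Thus $f(S_0)-f(S_1)=O(1)$.
    At $S=\diag(1,2p)$ we have $F\ge2p$, so $2f(S_\star)\le p+1$ and $f(S_0)-f(S_\star)\ge p/2-O(1)$.
    Therefore
    \[
        f(S_1)-f(S_\star)\ge\big(1-O(\kappa\iv)\big)\big(f(S_0)-f(S_\star)\big).
    \]
\end{example}

\section{Convergence without the Projection}\label{App:Unclipped}
A different choice of $Y$ in Lemma~\ref{Lem:Square} gives a PL inequality on all of $\pdd$.
We rescale the transport maps so that their mean is $I$, using the normalization familiar from the pretty good measurement~\cite{HW94}.
That the clip can be dropped was shown earlier for block-diagonal projection in~\cite[Thm.~12]{CIR26}.
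We have not compared constants or methods with that result, and claim no improvement on it.

Let $\kappa_i:=\lmax(R_i)/\lmin(R_i)$ and $\bar\kappa:=\sum_iw_i\theta_i\kappa_i$, so that $1\le\bar\kappa\le\kappa$.
For Problem~\ref{Problem2}, $\bar\kappa=\kappa$.

\begin{prop}
    Let $f\in\{f_1,f_2\}$ and $S\in\pdd$, assumed invariant if $f=f_2$. Then
    \[
        f(\rmk(S))-f(S_\star)\le(1-\bar\kappa\iv)\big(f(S)-f(S_\star)\big).
    \]
\end{prop}
\begin{proof}
    As in Section~\ref{Sec:Convergence}, we may assume $f=f_1$.
    Proposition~\ref{Prop:Descent}, with $[a,b]$ wide enough to contain the spectrum of $\rmk(S)$, gives $2f(\rmk(S))\le2f(S)-\Gamma(S)$.
    It remains to prove $2f(S)-2f(S_\star)\le\bar\kappa\,\Gamma(S)$.

    Write $T_i=T_i(S)$, $M=M(S)$, $D:=M\hf$ and $E:=D-I$.
    The matrices $Y_i:=D\iv T_iD\iv$ have mean $I$, so Lemma~\ref{Lem:Square} gives
    \[
        2f(S_\star)\ge\sumin w_i\,\ell_i(S_\star,Y_i)=\sumin w_i\tr[R_i]-\sumin w_i\tr[R_iDT_i\iv D].
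    \]
    Expand $D=I+E$ and use $R_iT_i\iv=T_iS$.
    The last sum becomes $\tr[SM(I+2E)]+\rho$, where $\rho:=\sum_iw_i\tr[R_iET_i\iv E]$.
    Since $2f(S)=\sum_iw_i\tr[R_i]+\tr[S(I-2M)]$ and $I-M+2ME=E^2(I+2D)$, we obtain
    \begin{equation}\label{Eq:DualGap}
        2f(S)-2f(S_\star)\le\tr[SE^2(I+2D)]+\rho .
    \end{equation}

    Let $v$ be a unit eigenvector of $M$ with eigenvalue $m$, and put $s:=v\dg Sv$ and $\sigma:=\sqrt{s/\alpha'}$.
    From $S=T_i\iv R_iT_i\iv\ge\theta_i^2\alpha'T_i^{-2}$ we get $v\dg T_i\iv v\le\|T_i\iv v\|\le\sigma/\theta_i$.
    Cauchy--Schwarz then gives $v\dg T_iv\ge\theta_i/\sigma$, and averaging gives $m\ge1/\sigma$.
    As $\lmax(R_i)=\kappa_i\theta_i^2\alpha'$,
    \[
        \sumin w_i\lmax(R_i)\,v\dg T_i\iv v\le\bar\kappa\,\alpha'\sigma=\bar\kappa\,s/\sigma\le\bar\kappa\,ms .
    \]
    Multiplying by $(\sqrt m-1)^2$ and summing over an orthonormal eigenbasis of $M$ yields
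    \[
        \rho\le\sumin w_i\lmax(R_i)\tr[E^2T_i\iv]\le\bar\kappa\tr[SE^2D^2].
    \]
    Because $\bar\kappa\ge1$, the right-hand side of~\eqref{Eq:DualGap} is at most $\bar\kappa\tr[SE^2(I+D)^2]=\bar\kappa\tr[S(M-I)^2]=\bar\kappa\,\Gamma(S)$.
\end{proof}

\end{document}
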